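# A Closed-Form Nearest Neighbor Representation of Symmetric Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In associative computation, a machine stores labeled points of $\mathbb{R}^n$, called *anchors*, and answers a query with the label of the closest one. Kilic, Sima and Bruck proved that a symmetric Boolean function of $n$ inputs needs at most one anchor for each interval on which it is constant, and that $O(\log n)$ bits per entry suffice. Their proof characterizes the admissible anchors, solves a linear system, and estimates a pseudoinverse. We give a simpler proof by writing the anchors down. Start at $(-n,n,0,\dots,0)$ and, whenever the function changes between Hamming weights $t$ and $t+1$, take the step $(n-t,n,\dots,n)/n^4$. Three inner products verify the construction, and the number of bits can be read from the formula. We also give a short proof of the remaining clause of their theorem, in which the steps between anchors are prescribed.

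## I. Introduction

The model of *associative computation* [1] takes from the brain the idea that recalling and computing can be a single operation. An input is matched to the most similar stored item, and the label of that item is the answer. For a Boolean function, the cost of such a memory is measured by how many items it holds and how precisely each must be written.

Throughout, $d(a,b)$ is the Euclidean distance, and $|X|$ is the Hamming weight of $X=(x_1,\dots,x_n)\in\{0,1\}^n$.

**Definition 1** ([2]). A *Nearest Neighbor (NN) representation* of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of *anchors* in $\mathbb{R}^n$, each labeled $0$ or $1$, such that for every input $X$ all anchors closest to $X$ have label $f(X)$. The least possible number of anchors is the *NN complexity* $NN(f)$.

**Definition 2** (after [1]). The *resolution* of a reduced fraction $p/q$ is $\lceil\log_2(1+\max\{|p|,|q|\})\rceil$. The resolution of a representation with rational anchors is the largest resolution of any of their entries.

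### A. Intervals of Symmetric Functions

A function is *symmetric* if its value is determined by $|X|$. Hajnal, Liu and Turán [2] represented every such function by $n+1$ anchors on the main diagonal of the cube, one for each weight. One would like neighboring weights with the same value to share an anchor.

**Definition 3** ([1]). The *intervals* of a symmetric function $f$ are the maximal runs of consecutive weights on which $f$ is constant. Their number is $m=I(f)$, and their right endpoints are $0\le I_1<\dots<I_m=n$. Points $a_1,\dots,a_m\in\mathbb{R}^n$ form an *interval-anchor assignment* if $a_k$ is strictly closer to $X$ than every other $a_i$ whenever $|X|$ lies in the $k$th interval.

Labeling each $a_k$ by the value of $f$ on its interval turns such an assignment into an NN representation. The main theorem of Kilic, Sima and Bruck [1, Theorem 3] says that an assignment always exists, so $NN(f)\le I(f)$. They also obtain resolution $O(\log n)$ [1, Corollary 5.1], and they show that the anchors cannot always be kept on the diagonal. The later papers [3]–[6] quote the bound from [1], and we know of no other proof.

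Several ideas used here come from earlier work. Comparing only consecutive anchors, and moving the anchors away from the cube, are both due to [1]. The same authors [3] place anchors at small displacements from a point shared by several hyperplanes, assuming that the normals are orthogonal and of equal length. Lemma 1 below is the familiar fact that a sequence which falls and then rises is smallest at the turn. Redina [5, proof of Theorem 18] uses this fact to assign one affine form to each run of labels in a min-plus representation. In that model the constant terms are free. For an anchor, the slope determines the constant term, and the general conversion from forms to anchors by DiCicco, Podolskii and Reichman [4] uses an extra dimension.

### B. Contributions and Organization

The new step is to tilt the parallel hyperplanes between the Hamming layers so that they all pass through one explicit point, independent of $f$. The first anchor then no longer has to be solved for. The effect on the proof of the size and resolution bounds is as follows.

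| Task | In [1] | Here |
|---|---|---|
| Identify the nearest anchor | Coordinatewise monotonicity, extrema over Hamming layers, and telescoping (Proposition 2, Lemmas 1 and 2) | One identity |
| Find the anchors | Perturbation to full rank, then a linear system (Theorem 3) | A formula |
| Bound the resolution | A pseudoinverse computed by Meyer's theorem [7] (Theorem 5, Corollary 5.1) | The denominator is $n^4$ |

Section II gives the construction and Section III its resolution. Appendix A contains the complete proofs, which use no result from the references. Appendix B works out an example.

## II. The Upper Bound on the Number of Anchors

The following statement contains both clauses of [1, Theorem 3].

**Theorem 1.** *Every symmetric Boolean function $f$ of $n$ inputs satisfies $NN(f)\le I(f)$. More precisely, let $m=I(f)$.*

*(a) If $n\ge2$, the points*
$$a_1=(-n,n,0,\dots,0),\qquad a_{i+1}=a_i+\frac{1}{n^4}\,(n-I_i,\,n,\dots,n)\quad(1\le i<m)\tag{1}$$
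*form an interval-anchor assignment.*

*(b) Let $M\in\mathbb{R}^{(m-1)\times n}$ be any matrix of full row rank, and let $J$ be the all-one matrix of the same shape. For every sufficiently small $\epsilon>0$, there is an interval-anchor assignment whose steps $a_{i+1}-a_i$ are the rows of $B=J+\epsilon M$.*

Both parts come from one observation: it is enough that the bisector of $a_i$ and $a_{i+1}$ cuts the cube between weights $I_i$ and $I_i+1$.

**Lemma 1.** *Let $\delta>0$ and $a_{i+1}=a_i+\delta w_i$ for $1\le i<m$, where $a_1,w_1,\dots,w_{m-1}\in\mathbb{R}^n$. Put*
$$\theta_i=w_i^T\,\frac{a_i+a_{i+1}}{2}=w_i^Ta_1+\delta\,w_i^T\Big(w_1+\dots+w_{i-1}+\tfrac12w_i\Big).\tag{2}$$
*Suppose that for all $1\le i<m$ and $X\in\{0,1\}^n$,*
$$w_i^TX<\theta_i\ \text{ if }|X|\le I_i,\qquad w_i^TX>\theta_i\ \text{ if }|X|>I_i.\tag{3}$$
*Then $a_1,\dots,a_m$ form an interval-anchor assignment.*

Formula (1) has a simple geometric source. For $t\in\{0,\dots,n-1\}$ and binary $X$, the condition $|X|>t$ is equivalent to
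$$n(x_1+\dots+x_n)>t\,(n+x_1).$$
Both sides vanish at $(-n,n,0,\dots,0)$, whatever $t$ is. Thus all the boundary hyperplanes meet at this point, and their normals are $(n-t,n,\dots,n)$. If we start there and take short steps along these normals, each bisector is a slight shift of the desired hyperplane.

Part (b) is not needed for the bounds on size or resolution. Once the steps are prescribed, only $a_1$ remains free, and for that part we choose it by a linear system as in [1].

## III. The Resolution of the Construction

The entries in (1) share the denominator $n^4$ and are smaller than $n+1$ in absolute value. This gives [1, Corollary 5.1] with an explicit constant.

**Corollary 1.1.** *Every symmetric Boolean function $f$ of $n$ inputs has an NN representation with $I(f)$ anchors and resolution at most $\lceil5\log_2(n+1)\rceil$.*

Separate lower bounds, which we do not reprove, show that $I(f)$ anchors are necessary when all intervals have equal length [1, Theorem 4]. They also show that some functions require resolution $\Omega(\log n)$ when only $I(f)$ anchors are used [1, Theorem 7].

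## IV. Concluding Remarks

The bound $NN(f)\le I(f)$ does not require steps of full rank. All the anchors in (1) lie in one plane, which depends only on $n$, and the interval endpoints enter only through the first coordinate. The construction does not settle the conjecture of [1] that $NN(f)=I(f)$ for every symmetric function.

## Appendix

### A. Proofs

#### 1) Proofs for Section II

*Proof of Lemma 1.* Expanding the squares gives
$$d(a_i,X)^2-d(a_{i+1},X)^2=2\delta\,(w_i^TX-\theta_i).$$
If $|X|$ lies in the $k$th interval, then by (3) this is positive for $i<k$ and negative for $i\ge k$. Hence
$$d(a_1,X)>\dots>d(a_k,X)<\dots<d(a_m,X).\qquad\blacksquare$$

*Proof of Theorem 1(a).* Apply Lemma 1 with $\delta=n^{-4}$ and $w_i=(n-I_i,n,\dots,n)$. For $1\le i<m$ we have $i\le n$ and $0\le I_i\le n-1$, so all entries of $w_i$ lie in $[1,n]$. Therefore
$$w_i^Ta_1=nI_i,\qquad 0<w_i^Tw_k\le n^3\quad(k\le i),\qquad w_i^TX=n|X|-I_ix_1.$$
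By the first two relations and (2),
$$nI_i<\theta_i\le nI_i+\frac{i-1/2}{n}<nI_i+1.$$
By the third, $w_i^TX\le nI_i$ if $|X|\le I_i$, and $w_i^TX\ge n(I_i+1)-I_i\ge nI_i+1$ if $|X|>I_i$. So (3) holds. $\blacksquare$

This proves $NN(f)\le I(f)$ for $n\ge2$. For $n=1$, use the single anchor $0$ if $f$ is constant, and the anchors $0$ and $1$ otherwise.

*Proof of Theorem 1(b).* We may assume $m\ge2$. Choose $R$ with $MR=\mathrm{Id}$. The square matrix $BR=JR+\epsilon\,\mathrm{Id}$ is invertible unless $-\epsilon$ is one of the finitely many eigenvalues of $JR$. So for every sufficiently small $\epsilon>0$, the map $B$ is onto $\mathbb{R}^{m-1}$, and also $\epsilon\sum_j|M_{ij}|<1/2$ for all $i$.

Apply Lemma 1 with $\delta=1$ and with the rows of $B$ as the $w_i$. Since $B$ is onto, (2) lets us choose $a_1$ so that $\theta_i=I_i+1/2$ for all $i$. Since $w_i^TX$ differs from the integer $|X|$ by less than $1/2$, (3) holds. $\blacksquare$

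#### 2) Proof for Section III

*Proof of Corollary 1.1.* For $n=1$, the anchors above have resolution $1$. For $n\ge2$, formula (1) takes at most $n$ steps from $a_1$, and each changes an entry by at most $n^{-3}$. So every entry is $p/n^4$ for an integer $p$ with $|p|<n^4(n+1)$. Both $|p|+1$ and $n^4+1$ are at most $(n+1)^5$. $\blacksquare$

### B. An Example with Eight Inputs

Let $n=8$, and let $f(X)=0$ exactly when $|X|\in\{1,7\}$. This function has no interval-anchor assignment on the diagonal [1, Appendix B]. Its intervals end at $0,1,6,7,8$, and (1) gives
$$
\begin{aligned}
a_1&=(-8,8,0,\dots,0)&&\text{with label }1,\\
a_2&=a_1+(8,8,\dots,8)/4096&&\text{with label }0,\\
a_3&=a_1+(15,16,\dots,16)/4096&&\text{with label }1,\\
a_4&=a_1+(17,24,\dots,24)/4096&&\text{with label }0,\\
a_5&=a_1+(18,32,\dots,32)/4096&&\text{with label }1.
\end{aligned}
$$
The table confirms (3), with $\theta_i$ rounded to two decimals.

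| $i$ | $I_i$ | Largest $w_i^TX$ at weights $\le I_i$ | $\theta_i$ | Smallest $w_i^TX$ at weights $>I_i$ |
|---|---|---|---|---|
| 1 | 0 | 0 | 0.06 | 8 |
| 2 | 1 | 8 | 8.18 | 15 |
| 3 | 6 | 48 | 48.28 | 50 |
| 4 | 7 | 56 | 56.39 | 57 |
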